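\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Span}{span}

\title{Subspace Minimization Accelerates Multiobjective Descent\\
for Any Number and Any Scaling of the Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace minimization was brought to multiobjective optimization in order to combine the speed of conjugate gradients with a decrease of every objective at every step. The known guarantees, however, are of steepest descent type. We prove full acceleration for a subspace spanned by the current gradients and two memory vectors. If $F_i$ is $\mu_i$-strongly convex and $L_i$-smooth, and $\kappa=\max_i L_i/\mu_i$, the method reaches relative accuracy $\varepsilon$ in $O(\sqrt{\kappa}\log(2\kappa/\varepsilon))$ subspace steps. It uses no problem constant, never increases an objective, and tolerates inexact subproblem solutions. The bound depends neither on the number $m$ of objectives nor on their relative scales, although the method does not rescale them. We also determine the cost of rescaling at every iteration, as Barzilai--Borwein methods do. If the scalings vary by a factor $\omega\in[1,\infty]$, the worst-case number of steps per digit is $\Theta(\sqrt{\min\{m,\omega\}\,\kappa})$ for large $\kappa$, and unlimited memory does not reduce it. The analysis extends to merely convex objectives and to general ordering cones.

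\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Subspace method $\cdot$ Acceleration $\cdot$ Objective imbalance

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C25 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

We consider the multiobjective optimization problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x),
\end{equation}
with $F:\R^n\to\R^m$ of class $C^1$. Descent methods for \eqref{MOP}, starting with steepest descent \cite{FS}, improve all objectives at each iteration and need no weights in advance. They are slowed down both by ill-conditioning and by imbalance between the objectives. If $F_i$ is $\mu_i$-strongly convex and $L_i$-smooth, steepest descent may need of order $\max_iL_i/\min_i\mu_i$ iterations per digit \cite{CTYs}. This can be arbitrarily larger than the worst individual condition number
\begin{equation}\label{kappa}
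\kappa=\max_{i}L_i/\mu_i .
\end{equation}

Multiobjective conjugate gradient methods \cite{LP} address ill-conditioning, and Barzilai--Borwein scaling of the objectives \cite{CTYbb} addresses imbalance. Chen, Tang and Yang \cite{CTY} observed that conjugacy no longer explains the role of the previous direction when $m>1$. Following Yuan and Stoer \cite{YS}, they minimize a model over the plane spanned by the Barzilai--Borwein descent direction and the last step, and they single out the choice of the subspace as a central question. Their linear rate is of steepest descent type and depends on the safeguards imposed on the scalings. Further subspace methods appear in \cite{CY,HL}. We know of no global square-root bound for any of them.

Such bounds are available for methods of Nesterov type. The rate $O(1/k^2)$ is proved in \cite{TFY}, and accelerated linear rates in \cite{LTY,CTYs}. The closest result is the factor $1-1/\sqrt\kappa$ of \cite{CTYs}, which requires the constants $L_i$ and $\mu_i$ as input. These methods linearize $F$ at extrapolated points and can increase the objectives. The variants in \cite{NFY} restore monotonicity by rejecting steps, but they still linearize at extrapolated points.

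For $m=1$ the right subspace is known. Nemirovski \cite{Nem} adds to the gradient the displacement from the starting point and a weighted sum of past gradients; see also \cite{NZ,DT}. Parameter-free versions for strongly convex functions are given in \cite{KV,KDG}. Moreover, exact minimization over the plane of the gradient and the last step is not accelerated in general \cite[Corollary 4.3]{KDG}.

The scalar argument meets two obstacles when $m>1$. First, the combination of gradients that is orthogonal to the last subspace need not give a common descent direction, so the next decrease does not bound its norm. Second, the weights of this combination change at every step, so no single smooth function is being minimized. In this paper we overcome both obstacles. The method is as follows.
\begin{itemize}
\item \emph{Subspace.} We use all $m$ current gradients and two vectors of Nemirovski's type. Then the orthogonal combination is bounded by the \emph{previous} decrease, whatever its weights are (Lemma~\ref{step}).
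\item \emph{Step.} We minimize the largest scaled change of the objectives over the subspace. The scalings are arbitrary, and over the run each of them may vary by a factor $\omega\in[1,\infty]$. The case $\omega=1$ includes no scaling at all. The case $\omega=\infty$ lets a decision maker pick any improving Pareto point of the subspace problem.
\end{itemize}
Put $\nu=\min\{m,\omega\}$. Our main result, Theorem~\ref{main}, states that
\[
O\big((\sqrt{\nu\kappa}+\nu)\log(2\nu\kappa/\varepsilon)\big)
\]
steps reduce the diameter of the set of points dominating the iterate by the factor $\varepsilon$. The implied constant is absolute. With fixed scalings this is the optimal single-objective order $\sqrt\kappa$, for every $m$, and imbalance does not appear even inside the logarithm. In fact $\kappa$ only has to bound the condition numbers of the weighted sums that the run selects. Theorem~\ref{lower} shows that the factor $\sqrt\nu$ is necessary. As in \cite{Nem,DT,KDG}, we count subspace steps, not the evaluations spent inside them.

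Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:method} describes the method. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:low} the lower bound. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$, and $\Delta_m$ for the unit simplex. The symbols $\preceq$ and $\prec$ denote componentwise inequalities, and $\log$ is the natural logarithm. For $\lambda\in\Delta_m$ let $F_\lambda=\sum_i\lambda_iF_i$.

\begin{definition}
A point $x$ is a \emph{Pareto solution} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. It is a \emph{weakly Pareto solution} if no $y$ satisfies $F(y)\prec F(x)$, and \emph{Pareto critical} if $\nabla F_\lambda(x)=0$ for some $\lambda\in\Delta_m$.
\end{definition}

\begin{definition}
Let $\cL(x)=\{y:F(y)\preceq F(x)\}$, and let $R(x)$ be the diameter of $\cL(x)$.
\end{definition}

We use $R$ as the error measure. It does not change when the objectives are rescaled. If $\cL(x)$ is compact, it contains a Pareto solution, and every Pareto solution in it lies within $R(x)$ of $x$.

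For $0\le\mu\le L$ and $L>0$, let $\cF_{\mu,L}$ be the class of functions $f$ with $L$-Lipschitz gradient for which $f-\frac\mu2\nm{\cdot}^2$ is convex. Such functions satisfy \cite[Section 2.1]{Nes}
\begin{gather}
f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge\max\Big\{\frac\mu2\nm{y-x}^2,\ \frac1{2L}\nm{\nabla f(y)-\nabla f(x)}^2\Big\},\label{breg}\\
f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac\mu8\nm{x-y}^2.\label{mid}
\end{gather}
If $\mu>0$, then \eqref{breg} places the set $\{y:f(y)\le f(x)\}$ in a ball of radius $\nm{\nabla f(x)}/\mu$. Hence
\begin{equation}\label{ball}
R(x)\le 2\nm{\nabla F_\lambda(x)}/\mu\qquad\text{whenever }F_\lambda\in\cF_{\mu,L},\ \mu>0 .
\end{equation}

\begin{lemma}[Theorem 4 of \cite{THG}]\label{interp}
Let $0\le\mu<L$, and let $(x^j,G^j,f^j)\in\R^n\times\R^n\times\R$ be finitely many triples. There is $f\in\cF_{\mu,L}$ with $f(x^j)=f^j$ and $\nabla f(x^j)=G^j$ for all $j$ if and only if, for all $l$ and $j$,
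\[
f^l-f^j-\ip{G^j}{x^l-x^j}\ge
\frac{\frac1L\nm{G^l-G^j}^2+\mu\nm{x^l-x^j}^2-\frac{2\mu}L\ip{G^l-G^j}{x^l-x^j}}{2(1-\mu/L)} .
\]
\end{lemma}

\section{Subspace minimization descent method for MOPs}\label{sec:method}

The following assumption is in force throughout.

\begin{assumption}\label{compact}
The set $\cL(x^0)$ is compact.
\end{assumption}

Given a subspace $\Omega_k$ and scalings $\alpha^k\succ0$, the basic subproblem is
\begin{equation}\label{sub}
\min_{x\in x^k+\Omega_k}\ \max_{i\in[m]}\ \frac{F_i(x)-F_i(x^k)}{\alpha_i^k}.
\end{equation}
Each step returns a point $x^{k+1}$ and a multiplier $\lambda^{k+1}\in\Delta_m$. We write
\[
s_k=x^{k+1}-x^k,\quad \delta^{k}=F(x^{k-1})-F(x^{k}),\quad
g_k=\nabla F_{\lambda^k}(x^k),\quad \hat g_k=\frac{g_k}{\nm{g_k}},\quad R_k=R(x^k).
\]

\subsection{Selection of subspace}

The iterations are grouped into \emph{cycles}. A cycle of period $N$ that starts at index $b$ produces $x^{b+1},\dots,x^{b+N}$. Within it we set
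\begin{equation}\label{Omega}
z_k=\sum_{j=b+1}^{k}\hat g_j,\qquad
\Omega_k=\Span\{\nabla F_1(x^k),\dots,\nabla F_m(x^k),\ x^k-x^b,\ z_k\}.
\end{equation}
Thus $\dim\Omega_k\le m+2$. Other vectors, such as the last step used in \cite{CTY}, can be added without affecting the upper bounds below.

\subsection{Selection of step}

We do not insist that \eqref{sub} be solved exactly. Fix $\alpha\succ0$ and $\omega\in[1,\infty]$.

\begin{definition}
In a cycle of period $N$ that starts at $b$, the pair $(x^{k+1},\lambda^{k+1})$ is \emph{admissible} if
\begin{gather}
\delta^{k+1}\succeq0\quad\text{and}\quad\ip{g_{k+1}}{s_k}\le\ip{\lambda^{k+1}}{\delta^{k+1}},\tag{T1}\label{T1}\\
\ip{g_{k+1}}{w}\le\frac{\nm{g_{k+1}}\,\nm{w}}{2\sqrt N}\quad\text{for }
w\in\{\nabla F_{\lambda^{k+1}}(x^k),\ x^{k+1}-x^b,\ z_k\},\tag{T2}\label{T2}\\
\ip{\lambda^{k+1}}{\delta^{k+1}}\le\omega\,\ip{\lambda^{k+1}}{\alpha}\,\min_{i\in[m]}\delta_i^{k+1}/\alpha_i.\tag{T3}\label{T3}
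\end{gather}
Test \eqref{T3} is omitted when $\omega=\infty$.
\end{definition}

\begin{proposition}\label{exist}
Let $x^k\in\cL(x^0)$.
\begin{itemize}
\item[\rm(i)] If $x^{k+1}\in\cL(x^k)$ is a weakly Pareto solution of $F$ restricted to $x^k+\Omega_k$, then \eqref{T1} and \eqref{T2} hold for some $\lambda^{k+1}$.
\item[\rm(ii)] Problem \eqref{sub} has a solution. If $\omega<\infty$ and $\alpha\preceq\alpha^k\preceq\omega\alpha$, every solution is admissible for some $\lambda^{k+1}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) No $d\in\Omega_k$ satisfies $\ip{\nabla F_i(x^{k+1})}{d}<0$ for all $i$. By Gordan's theorem there is $\lambda^{k+1}\in\Delta_m$ with $g_{k+1}\perp\Omega_k$. The step $s_k$ and the three vectors in \eqref{T2} belong to $\Omega_k$, so both tests hold.

(ii) The objective of \eqref{sub} vanishes at $x^k$ and is positive outside the compact set $\cL(x^k)$. It therefore attains a minimum $-t\le0$, and at any solution $\delta^{k+1}\succeq t\alpha^k\succeq t\alpha$. The KKT conditions give $\lambda^{k+1}\in\Delta_m$, supported on $\{i:\delta_i^{k+1}=t\alpha_i^k\}$, with $g_{k+1}\perp\Omega_k$. So \eqref{T1} and \eqref{T2} hold as in (i). Finally, $\ip{\lambda^{k+1}}{\delta^{k+1}}=t\ip{\lambda^{k+1}}{\alpha^k}\le\omega t\ip{\lambda^{k+1}}{\alpha}$, which gives \eqref{T3}.
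\end{proof}

\begin{remark}
The default choice is $\alpha^k=\alpha=(1,\dots,1)$ and $\omega=2$. If an exact pair has $t>0$ and $g_{k+1}\ne0$, then all nearby pairs in $(x^k+\Omega_k)\times\Delta_m$ are admissible, so an inner solver can stop early. Barzilai--Borwein scalings truncated to $[\alpha_{\min},\alpha_{\max}]$, as in \cite{CTYbb,CTY}, are covered by $\omega=\alpha_{\max}/\alpha_{\min}$.
\end{remark}

\begin{remark}
For convex quadratics with Hessians $A_i$, problem \eqref{sub} is a minimax problem for $m$ quadratics in at most $m+2$ variables. It is assembled from the $m^2$ products $A_i\nabla F_j(x^k)$. The products with the two memory vectors follow by recurrence.
\end{remark}

\subsection{The algorithm}

The period is found by doubling, a standard way to deal with an unknown condition number (cf.\ \cite{Nes13}). Progress is monitored through the shortest step so far, $c_k=\min_{j<k}\nm{s_j}$.

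\begin{algorithm}\label{alg}
Given $x^0$, $\alpha$ and $\omega$, set $k=0$, $N=1$, $T=0$ and $\bar c=0$.
\begin{enumerate}
\item Start a cycle: set $b=k$.
\item Repeat $N$ times: compute an admissible pair $(x^{k+1},\lambda^{k+1})$ and increase $k$ by one. If $g_k=0$, return the Pareto critical point $x^k$.
\item Increase $T$ by one. If $c_k>N^3\,2^{-T/2}\,\bar c$, then double $N$ and set $T=0$, $\bar c=c_k$. Go to Step~1.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We suppose that $g_k\neq0$ for all $k\ge1$; otherwise the estimates hold up to termination. By \eqref{T1} the sets $\cL(x^k)$ are nested. Hence $R_k$ is nonincreasing and $\nm{s_k}\le R_k$.

\subsection{Global convergence}

We begin with a standard statement that needs no convexity.

\begin{theorem}
Let $\omega<\infty$, and let each $x^{k+1}$ solve \eqref{sub} with $\alpha\preceq\alpha^k\preceq\omega\alpha$. Then every accumulation point of $\{x^k\}$ is Pareto critical.
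\end{theorem}

\begin{proof}
Let $-v(x)$ be the shortest convex combination of the gradients at $x$. The map $v$ is continuous, and at noncritical points it is a descent direction for all objectives \cite{FS}. Suppose that an accumulation point $\bar x$ is not critical. Then there are $t,\epsilon>0$ such that $F(x+tv(x))\preceq F(x)-\epsilon\alpha$ for all $x$ near $\bar x$. Since $v(x^k)\in\Omega_k$, we get $\delta^{k+1}\succeq(\epsilon/\omega)\alpha$ infinitely often. This contradicts the boundedness of $F$ on $\cL(x^0)$.
\end{proof}

\subsection{Accelerated linear convergence}

\begin{assumption}\label{cond}
There is $\kappa\ge1$ such that, for each $k\ge1$, $F_{\lambda^k}\in\cF_{\mu^{(k)},L^{(k)}}$ with $0<L^{(k)}\le\kappa\mu^{(k)}$.
\end{assumption}

\begin{remark}
If $F_i\in\cF_{\mu_i,L_i}$ with $\mu_i>0$ for all $i$, then Assumption~\ref{compact} holds, and Assumption~\ref{cond} holds with $\kappa$ as in \eqref{kappa}. Affine objectives can be added without changing $\kappa$, because a multiplier supported on them forces $g_k=0$ by \eqref{T2}. In general the selected sums can be much better conditioned than the $F_i$, which need not even be convex. Aggregated smoothness constants also appear in the constrained optimization bounds of \cite{ZL}.
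\end{remark}

The first lemma is the reason for putting all gradients into $\Omega_k$.

\begin{lemma}\label{step}
Let $k\ge1$ and $F_{\lambda^k}\in\cF_{\mu,L}$. Then
\[
\nm{g_k}\le\tfrac32L\nm{s_{k-1}}\qquad\text{and}\qquad\nm{g_k}^2\le6L\ip{\lambda^k}{\delta^k}.
\]
In particular, under Assumption~\ref{cond}, $R_k\le3\kappa c_k$.
\end{lemma}

\begin{proof}
Let $w=\nabla F_{\lambda^k}(x^{k-1})$. By \eqref{T2},
\[
\nm{g_k-w}^2\ge\nm{g_k}^2-\nm{g_k}\nm{w}+\nm{w}^2\ge\tfrac34\nm{g_k}^2 .
\]
The first bound follows from $\nm{g_k-w}\le L\nm{s_{k-1}}$. For the second, \eqref{breg} with $x=x^k$ and $y=x^{k-1}$, together with \eqref{T1}, gives
\[
\frac1{2L}\nm{g_k-w}^2\le\ip{\lambda^k}{\delta^k}+\ip{g_k}{s_{k-1}}\le2\ip{\lambda^k}{\delta^k}.
\]
Finally, \eqref{ball} and the first bound yield $R_k\le R_{j+1}\le3\kappa\nm{s_j}$ for all $j<k$.
\end{proof}

The next lemma is an inexact form of Nemirovski's orthogonality argument \cite{Nem}, applied to unit vectors.

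\begin{lemma}\label{cycle}
Consider a cycle of period $N$ that starts at $b$. If $\nm{y-x^b}\le R_b$, then
\[
\sum_{k=b+1}^{b+N}\ip{\hat g_k}{x^k-y}\le\tfrac52\sqrt N\,R_b .
\]
\end{lemma}

\begin{proof}
By \eqref{T2}, $\nm{z_{k+1}}^2\le\nm{z_k}^2+\nm{z_k}/\sqrt N+1$. Since $z_b=0$, induction gives $\nm{z_{b+j}}^2\le4j$ for $j\le N$. Test \eqref{T2} also gives $\ip{\hat g_k}{x^k-x^b}\le R_b/(2\sqrt N)$. The sum is therefore at most $\frac12\sqrt NR_b+\ip{z_{b+N}}{x^b-y}\le\frac52\sqrt NR_b$.
\end{proof}

Each step measures its progress with its own multiplier. The following lemma shows that these relative decreases nevertheless share one budget. It is the only place in this subsection where $\nu=\min\{m,\omega\}$ enters.

\begin{lemma}\label{budget}
Let $h^0,\dots,h^K\succ0$ satisfy $h^{k-1}-h^k=\delta^k$ and $h^0\preceq Mh^K$. Put $\rho_k=\ip{\lambda^k}{\delta^k}/\ip{\lambda^k}{h^k}$. Then
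\[
\sum_{k=1}^K\log(1+\rho_k)\le\nu\log M .
\]
\end{lemma}

\begin{proof}
All ratios $h_i^{k-1}/h_i^k$ are at least one, so
\[
1+\rho_k=\frac{\ip{\lambda^k}{h^{k-1}}}{\ip{\lambda^k}{h^k}}\le\max_i\frac{h_i^{k-1}}{h_i^k}\le\prod_{i=1}^m\frac{h_i^{k-1}}{h_i^k}.
\]
Multiplying over $k$ gives the bound $m\log M$.

Now let $\omega<\infty$ and $E_k=\min_ih_i^k/\alpha_i$. Then $\ip{\lambda^k}{h^k}\ge E_k\ip{\lambda^k}{\alpha}$ and $\min_i\delta_i^k/\alpha_i\le E_{k-1}-E_k$. By \eqref{T3} and Bernoulli's inequality,
\[
1+\rho_k\le1+\omega\,(E_{k-1}/E_k-1)\le(E_{k-1}/E_k)^\omega .
\]
Since $E_0\le ME_K$, this gives the bound $\omega\log M$.
\end{proof}

We now combine the three lemmas. Set
\[
N_*=100\sqrt{\nu\kappa}+2\nu .
\]

\begin{proposition}\label{fixed}
Let Assumption~\ref{cond} hold. If $T\ge0$ consecutive cycles of the same period $N\ge N_*$ start at index $b_0$, then
\[
R_{b_0+TN}\le4\kappa^{1/4}\,2^{-T/2}\,R_{b_0}.
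\]
\end{proposition}

\begin{proof}
Shift the indices so that $b_0=0$, and let $K=TN$. We may assume that $T\ge1$ and $R_K>0$. Put $X=R_0/R_K\ge1$.

\emph{Step 1: the budget.} For $1\le k\le K$, convexity of $F_{\lambda^k}$ and Lemma~\ref{step} give
\[
\ip{\lambda^k}{F(x^0)-F(x^K)}\le\nm{\nabla F_{\lambda^k}(x^0)}R_0\le\big(\nm{g_k}+L^{(k)}R_0\big)R_0\le\tfrac52L^{(k)}R_0^2 .
\]
We can therefore choose $\bar h\succ F(x^0)-F(x^K)$ such that $\ip{\lambda^k}{\bar h}\le3L^{(k)}R_0^2$ for all these $k$. Define
\[
\theta=\frac1{96\kappa X^2},\qquad h^k=F(x^k)-F(x^K)+\theta\bar h\quad(0\le k\le K).
\]
The added term is small for every multiplier of the run:
\begin{equation}\label{shift}
\theta\ip{\lambda^k}{\bar h}\le\mu^{(k)}R_K^2/32 .
\end{equation}
Moreover, $h^k\succ0$ and $h^0\preceq(1+\theta)\bar h=(1+1/\theta)h^K\preceq100\kappa X^2h^K$. Lemma~\ref{budget} yields
\begin{equation}\label{total}
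\sum_{k=1}^K\log(1+\rho_k)\le2\nu\log(10\sqrt\kappa X).
\end{equation}
Note that $\rho_k>0$, by Lemma~\ref{step} and $g_k\ne0$.

\emph{Step 2: the cost of a slow cycle.} Call the cycle from $b$ to $b'=b+N$ \emph{slow} if $R_{b'}>R_b/2$. Choose $\bar x\in\cL(x^{b'})$ with $\nm{\bar x-x^K}\ge R_{b'}/2$, and put $y=(\bar x+x^K)/2$. Both $\bar x$ and $x^K$ lie in $\cL(x^b)$, so $\nm{y-x^b}\le R_b$.

Let $b<k\le b'$ and $f=F_{\lambda^k}$. Then $f(\bar x)\le f(x^k)$. Using convexity, \eqref{mid}, \eqref{shift} with $R_K\le R_{b'}$, and the arithmetic--geometric mean inequality, we obtain
\begin{align*}
\ip{g_k}{x^k-y}&\ge f(x^k)-f(y)\ge\tfrac12\big(f(x^k)-f(x^K)\big)+\tfrac1{32}\mu^{(k)}R_{b'}^2\\
&\ge\tfrac12\ip{\lambda^k}{h^k}+\tfrac1{64}\mu^{(k)}R_{b'}^2
\ge R_{b'}\sqrt{\mu^{(k)}\ip{\lambda^k}{h^k}/32}.
\end{align*}
Divide by $\nm{g_k}\le\sqrt{6L^{(k)}\ip{\lambda^k}{\delta^k}}$. The scale of $f$ cancels, and since $\sqrt{192}<14$,
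\[
\ip{\hat g_k}{x^k-y}\ge\frac{R_{b'}}{14\sqrt{\kappa\rho_k}} .
\]
For a slow cycle, Lemma~\ref{cycle} now gives $\frac1N\sum_{k=b+1}^{b'}\rho_k^{-1/2}\le70\sqrt{\kappa/N}$. The function $t\mapsto\log(1+t^{-2})$ is convex and decreasing on $(0,\infty)$. By Jensen's inequality,
\[
\sum_{k=b+1}^{b'}\log(1+\rho_k)\ge N\log\Big(1+\frac N{4900\kappa}\Big)\ge\frac{N^2}{N+4900\kappa}\ge2\nu .
\]
The last inequality holds because $N^2\ge NN_*\ge10^4\nu\kappa+2\nu N$.

\emph{Step 3: counting.} By \eqref{total}, at most $\log(10\sqrt\kappa X)\le\log_2(10\sqrt\kappa X)$ cycles are slow. Every other cycle halves $R$, so there are at most $\log_2X$ of those. Hence $2^T\le10\sqrt\kappa X^2$, and the claim follows.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{compact} and~\ref{cond} hold, let $\nu=\min\{m,\omega\}$, and let $N_*=100\sqrt{\nu\kappa}+2\nu$. Then the iterates of Algorithm~\ref{alg} converge to a Pareto solution $x^*$ with $F(x^*)\preceq F(x^k)$ for all $k$. For every $\varepsilon\in(0,1)$,
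\[
\nm{x^k-x^*}\le R_k\le\varepsilon R_0\qquad\text{whenever}\qquad k>4N_*\log_2\big(N_*^8/\varepsilon\big).
\]
In particular, for $\omega\le2$ and any $\alpha\succ0$, $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ steps suffice, with an absolute implied constant.
\end{theorem}

\begin{proof}
Call a maximal run of cycles with the same period a \emph{phase}. The first phase has one step, because $c_1>0$ by Lemma~\ref{step}. Any later phase starts at an index $b\ge1$ and has $\bar c=c_b$. If its period satisfies $N\ge N_*$, then Proposition~\ref{fixed} and Lemma~\ref{step} give, for every $T\ge1$ that it reaches,
\[
c_{b+TN}\le R_{b+(T-1)N}\le4\sqrt2\,\kappa^{1/4}2^{-T/2}R_b\le17\kappa^{5/4}2^{-T/2}c_b\le N^32^{-T/2}c_b .
\]
Such a period is never doubled. The periods are therefore distinct powers of two below $2N_*$, and their sum is less than $4N_*$.

Suppose that $K\ge1$ and $R_K>\varepsilon R_0$. Since $c_1\le R_0$ and $R_K\le3\kappa c_K$, we have $c_1/c_K\le3\kappa/\varepsilon$. Consider a phase of period $N\ge2$, cut off at $K$, that runs from $b$ to $b'$. Let $T$ be the number of its cycles that were completed without a doubling. Then $b'-b\le(T+1)N$ and $c_{b'}\le N^32^{-T/2}c_b$. Consequently,
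\[
b'-b\le N(1+6\log_2N)+2N\log_2(c_b/c_{b'}).
\]
We sum over the phases and use $\kappa\le10^{-4}N_*^2$:
\[
K\le4N_*\big(1+6\log_2(2N_*)+\log_2(3\kappa/\varepsilon)\big)\le4N_*\log_2(N_*^8/\varepsilon).
\]
This proves the bound on $R_k$. The nested compact sets $\cL(x^k)$ thus intersect in a single point $x^*$, and $\nm{x^k-x^*}\le R_k$. Since $\cL(x^*)$ is contained in all of them, $x^*$ is a Pareto solution.
\end{proof}

\begin{remark}
The criticality measure converges at the same rate, since $\nm{v(x^k)}\le\nm{g_k}\le\frac32L^{(k)}R_{k-1}$. By Proposition~\ref{exist}(i), the bound with $\nu=m$ holds for every rule that selects improving Pareto points of the subspace problems. For two or three objectives, every such rule therefore has the optimal order $\sqrt\kappa$.
\end{remark}

\subsection{Convex objectives}

Without strong convexity, we bound the merit function used in \cite{TFY,CTYs}.

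\begin{theorem}\label{convex}
Let $F_i\in\cF_{0,L_i}$ for all $i$, let $\omega\le2$, and put $L_\alpha=\max_iL_i/\alpha_i$. One cycle of period $N$ started at $x^0$ gives
\[
\sup_{y\in\R^n}\min_{i\in[m]}\frac{F_i(x^N)-F_i(y)}{\alpha_i}\le\frac{1400\,L_\alpha R_0^2}{N^2}.
\]
\end{theorem}

\begin{proof}
Fix $y$ and put $E_k=\min_i(F_i(x^k)-F_i(y))/\alpha_i$. We may assume that $\epsilon:=E_N>0$, so that $y\in\cL(x^0)$. Let $X=L_\alpha R_0^2/\epsilon$ and $a_k=\ip{\lambda^k}{\alpha}$. Then $F_{\lambda^k}\in\cF_{0,L_\alpha a_k}$. Convexity, Lemma~\ref{step} and \eqref{T3} give
\[
\ip{g_k}{x^k-y}\ge a_kE_k>0,\qquad\nm{g_k}^2\le12L_\alpha a_k^2(E_{k-1}-E_k),\qquad
E_1\le\frac{\nm{g_1}R_0}{a_1}\le\tfrac32X\epsilon .
\]
By Lemma~\ref{cycle}, at least $N/2$ indices $k\in[N]$ satisfy $\ip{\hat g_k}{x^k-y}\le5R_0/\sqrt N$. For these indices,
\[
E_{k-1}-E_k\ge\frac{NE_k^2}{300X\epsilon}.
\]
Among them, consider those with $E_k\in I_j=[2^j\epsilon,2^{j+1}\epsilon)$. For all but the first, the interval $[E_k,E_{k-1}]$ lies in $I_j$, and these intervals have disjoint interiors. So there are at most $1+300X2^{-j}/N$ such indices. The number of relevant $j\ge0$ is at most $1+\log_2(\frac32X)\le\frac52\sqrt X$. Summing over $j$ gives $N/2\le\frac52\sqrt X+600X/N$, and hence $N^2\le1400X$.
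\end{proof}

Exact steps pass \eqref{T2} for every $N$. With exact steps and no restart, the bound therefore holds at every iteration.

\subsection{General ordering cones}

Let $\preceq$ now be induced by a closed, convex, pointed cone $C\subset\R^m$ with nonempty interior, and $\prec$ by its interior. The multipliers are nonzero elements of the dual cone, and $\min_ih_i/\alpha_i$ is replaced by $\max\{t:t\alpha\preceq h\}$.

\begin{corollary}
If $C$ has a $\vartheta$-logarithmically homogeneous self-concordant barrier, then Theorem~\ref{main} holds for every run of admissible steps, with $\nu=\min\{\vartheta,\omega\}$.
\end{corollary}

\begin{proof}
Only the first half of the proof of Lemma~\ref{budget} uses the orthant. Let $\phi$ be the barrier, so that $\phi(th)=\phi(h)-\vartheta\log t$, and let $\nm{\cdot}_h$ be the norm defined by $\nabla^2\phi(h)$. For $h\succ0$ and $\delta\succeq0$ we have $\delta\preceq\nm{\delta}_h\,h$ (Dikin ellipsoid) and $\nm{\delta}_h\le-\ip{\nabla\phi(h)}{\delta}$ (recession inequality); see \cite[Chapter 2]{NN}. So $\phi$ is nonincreasing for $\preceq$, and
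\[
\ip{\lambda^k}{\delta}/\ip{\lambda^k}{h}\le-\ip{\nabla\phi(h)}{\delta}.
\]
Integration along the segment from $h^k$ to $h^{k-1}$ gives $\log(1+\rho_k)\le\phi(h^k)-\phi(h^{k-1})$. The sum over $k$ is at most $\phi(h^K)-\phi(Mh^K)=\vartheta\log M$.
\end{proof}

For example, $\vartheta=2$ for second-order cones of any dimension.

\section{A matching lower bound}\label{sec:low}

The order $\sqrt\kappa$ per digit is optimal for methods that stay in the span of the observed gradients, already for identical objectives \cite[Theorem 2.1.13]{Nes}; see also \cite{Sam}. It remains to show that the factor $\sqrt\nu$ is necessary. As in the single-objective bounds of \cite{KDG}, we interpolate a trajectory of gradient steps on which memory has no effect. Here the objectives take turns in blocking further progress.

\begin{theorem}\label{lower}
Let $1\le r\le m$ and $K\ge1$ be integers, let $\kappa\ge14400\,r$, and let $n=K+2$. There are $F_1,\dots,F_m\in\cF_{\mu,L}$ with $L/\mu=\kappa$, and periodic scalings $\alpha^k\in\{1,r\}^m$, with the following property. For any subspaces with
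\[
\Span\{\nabla F_i(x^k):i\in[m]\}\subset\Omega_k\subset\Span\{\nabla F_i(x^j):i\in[m],\ j\le k\},
\]
the iterates defined by $x^0=0$ and \eqref{sub} satisfy
\[
R_k\ge\frac1{\sqrt{r\kappa}}\Big(1-\frac{60}{\sqrt{r\kappa}}\Big)^{k/2}R_0\qquad(0\le k\le K).
\]
\end{theorem}

\begin{proof}
Put
\[
\tau=\frac{10}{\sqrt{r\kappa}},\qquad p=1-6\tau,\qquad\mu=\frac\tau2,\qquad L=\frac{50}{\tau r}.
\]
Then $L/\mu=\kappa$ and $6\tau r\le\frac12$. Hence $p^r\ge\frac12$ and $1-p^r\ge r(1-p)/2$.

Let $e_1,\dots,e_n$ be the standard basis and $s_{-1}=0$. For $0\le k\le K+1$ set $s_k=p^{k/2}e_{k+1}$ and $x^k=s_0+\dots+s_{k-1}$. Say that objective $i$ is \emph{served} at $k$ if $k\equiv i\pmod r$. Define
\[
G_i^k=\begin{cases}-s_k,&i\text{ served at }k,\\ s_{k-1}-s_k,&\text{otherwise},\end{cases}\qquad
\alpha_i^k=\begin{cases}r,&i\text{ served at }k+1,\\1,&\text{otherwise},\end{cases}\qquad
f_i^k=-\tau\sum_{t=0}^{k-1}\alpha_i^tp^t .
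\]

\emph{Interpolation.} Fix $i$ and drop it from the notation. Let $Q_{lj}=f^l-f^j-\ip{G^j}{x^l-x^j}$. We claim that, for $l\ne j$,
\begin{equation}\label{Q}
Q_{lj}\ge\max\Big\{\tau\nm{x^l-x^j}^2,\ \frac{\tau r}2\,p^{\min\{l,j\}}\Big\}.
\end{equation}
If $l>j$, then
\[
Q_{lj}=p^j-\tau\sum_{t=j}^{l-1}\alpha^tp^t\ge p^j-\tau p^j\Big(\frac1{1-p}+\frac r{1-p^r}\Big)\ge p^j-\frac{3\tau p^j}{1-p}=\frac{p^j}2 .
\]
This gives \eqref{Q}, because $\nm{x^l-x^j}^2\le p^j/(6\tau)$ and $\tau r\le1$.

If $l<j$, then $Q_{lj}$ equals $\tau\sum_{t=l}^{j-1}\alpha^tp^t$, plus $p^{j-1}$ if the objective is not served at $j$. Thus $Q_{lj}\ge\tau\nm{x^l-x^j}^2$. If the objective is served at some index in $(l,j]$, the first such index $t+1$ is at most $l+r$, and it contributes $\tau rp^t\ge\tau rp^l/2$. Otherwise $j<l+r$ and $Q_{lj}\ge p^{j-1}\ge p^l/2$. This proves \eqref{Q}.

Since $\nm{G^k}^2\le3p^k$, we have $\nm{G^l-G^j}^2\le12p^{\min\{l,j\}}$. Averaging the two bounds in \eqref{Q} gives
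\[
Q_{lj}\ge\mu\nm{x^l-x^j}^2+\frac1L\nm{G^l-G^j}^2 .
\]
Moreover, $\ip{G^l-G^j}{x^l-x^j}=Q_{lj}+Q_{jl}\ge0$ and $2(1-\mu/L)\ge1$. By Lemma~\ref{interp} there is $F_i\in\cF_{\mu,L}$ with $F_i(x^k)=f_i^k$ and $\nabla F_i(x^k)=G_i^k$ for all $k$.

\emph{The trajectory.} Suppose that the method has produced $x^0,\dots,x^k$ with $k\le K$. Some objective is served at $k$, so $s_k\in\Omega_k\subset\Span\{e_1,\dots,e_{k+1}\}$. At $x^{k+1}$ all quotients in \eqref{sub} equal $-\tau p^k$. An objective served at $k+1$ has gradient $-s_{k+1}\perp\Omega_k$ there, so it is strictly larger at every other point of $x^k+\Omega_k$. Thus $x^{k+1}$ is the unique solution of \eqref{sub}.

Finally, $R_k\ge\nm{s_k}=p^{k/2}$, while \eqref{ball} gives $R_0\le2/\mu\le\sqrt{r\kappa}$.
\end{proof}

Take $r=\lfloor\nu\rfloor$ and $\alpha=(1,\dots,1)$. The subspaces \eqref{Omega} satisfy the hypothesis of Theorem~\ref{lower}, and its steps are admissible by Proposition~\ref{exist}. Hence, for $\kappa\ge14400\,\nu$ and $\varepsilon\le\kappa^{-2}$, the worst-case number of steps of Algorithm~\ref{alg}, over all dimensions, is
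\[
\Theta\big(\sqrt{\min\{m,\omega\}\,\kappa}\,\log(1/\varepsilon)\big).
\]

\section{Conclusions}\label{sec:con}

Multiobjective descent attains the optimal square-root rate without conjugacy, problem constants or rescaling, once the subspace contains every current gradient and two memory vectors. For such subspaces, fixed scalings are already optimal in order. Varying them costs a factor of order $\sqrt{\min\{m,\omega\}}$ in the worst case. We have not optimized the constants or tested the method numerically.

Two questions remain open here.
\begin{itemize}
\item Theorem~\ref{lower} uses a periodic schedule. Can the Barzilai--Borwein formula itself produce the same loss?
\item Can the quadratic models of \cite{CTY} deliver admissible steps with a bounded number of evaluations per iteration?
\end{itemize}

\end{document}
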